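# Bidding in day-ahead electricity markets: an exact algorithm and approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Stochastic Bidding Problem (SBP), a company with $m$ generators and linear costs submits one price and one quantity per generator to a uniform-price market. Demand and competing bids are described by finitely many scenarios. De Boeck et al. proved that SBP is strongly NP-hard, solved a relaxation and a fixed-quantity variant by dynamic programming, and left the exact solution of SBP open. We solve SBP to optimality in time $3^m$ times a polynomial. Under the Exponential Time Hypothesis, no $2^{o(m)}$ dependence is possible, even with three scenarios. We then give a polynomial-time approximation scheme for equiprobable scenarios and, more generally, whenever the total capacity in integer units or the inverse of the smallest probability is polynomially bounded. A fully polynomial scheme for this class would imply P = NP. For arbitrary instances, we give a quasi-polynomial approximation scheme. Finally, we show that with $|S|$ equiprobable scenarios, the worst-case factor lost by fixing the quantities is exactly the harmonic number $H_{|S|}$.

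*Keywords:* Electricity markets, Strategic bidding, Dynamic programming, Approximation schemes

## 1. Introduction

In a day-ahead market, a Market Operator (MO) collects bids, accepts the cheapest ones until demand is covered, and pays a common spot price for all accepted energy. A large Generation Company (GC) influences this price through both parts of its bids. A high bid price may raise the spot price but risks rejection, and a small bid quantity supports the spot price at the expense of sales. The GC must make these choices before it knows the demand or the competing bids.

Several versions of this problem are well understood. Anderson & Philpott (2002) express the expected profit of an offer curve as a line integral and derive optimality conditions. For a price taker, Neame et al. (2003) optimize an offer stack by dynamic programming (DP), and Bernardelli & Gualandi (2026) describe the convex hull of single bids. Brânzei et al. (2023) compute optimal unit-by-unit bids in a uniform-price auction as a longest path. These works do not address the assignment of each bid to a different generator with its own cost and capacity.

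That assignment is part of the *Stochastic Bidding Problem* (SBP) of Fampa et al. (2008). Algorithmic work has mostly concerned the variant SBP-Q, in which every generator bids its full capacity (Fampa et al., 2008; Fampa & Pimentel, 2015, 2017). The closest work to ours is De Boeck et al. (2025). They prove that SBP and SBP-Q are strongly NP-hard, solve SBP-Q in time $2^m$ times a polynomial, and solve in polynomial time a relaxation in which bids are detached from generators. For SBP itself, their recursion has infinitely many states. They ask whether these states can be discretized, and whether SBP-Q approximates SBP within a constant factor. To our knowledge, neither a single-exponential algorithm nor an approximation scheme was known for SBP.

We answer the first question positively and the second negatively, and we give two approximation schemes. The first runs in polynomial time on a class that contains the hard instances of De Boeck et al., so their hardness result does not extend to approximation within any fixed error on that class. The second applies to all instances and runs in quasi-polynomial time. The starting point is a structural lemma on the generators that withhold capacity in an optimal solution.

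The schemes use several known techniques. We round DP states in the manner of Ibarra & Kim (1975). The first scheme combines color coding (Alon et al., 1995) with the enumeration of rounded volume vectors, used by Chekuri & Khanna (2005) for multiple knapsack and by Aouad & Segev (2023) for incremental knapsack. The second applies linear grouping (Fernandez de la Vega & Lueker, 1981) over a dyadic decomposition, an approach related to that of Bansal et al. (2006) for unsplittable flow. What distinguishes SBP from these packing problems is that a large generator may be spent on a small bid, and that the prices depend on the solution.

Section 2 describes the problem, states the main theorem, and proves the structural lemma and the lower bounds. Section 3 presents the three algorithms. Section 4 compares SBP with SBP-Q, and Section 5 concludes.

## 2. The stochastic bidding problem

### *2.1. Problem description*

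We use the model of De Boeck et al. (2025, Section 2). The GC owns generators $J=\{1,\dots,m\}$. Generator $j$ has a capacity $\bar q_j>0$ and a unit cost $c_j\in[0,\bar\pi]$, where $\bar\pi$ is the price cap. It submits one bid, with a price in $[c_j,\bar\pi]$ and a quantity in $[0,\bar q_j]$.

A scenario $s\in S$ has a probability $p_s>0$, a demand $d_s\ge0$, and competing bids with prices in $(0,\bar\pi]$ and total quantity greater than $d_s$. The spot price is the lowest price at which the cumulative quantity offered strictly exceeds $d_s$. Bids are accepted in order of price until the demand is met, and ties are resolved in favor of the GC. The goal is to maximize the expected profit, whose optimal value is denoted $z^*$.

The data are rational. We choose the unit of energy so that capacities, demands and competing quantities are integers. The quantities bid by the GC remain continuous. Let $N$ be the binary encoding length of the instance, and put
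$$\bar q(A)=\sum_{j\in A}\bar q_j,\qquad U=\bar q(J),\qquad p_{\min}=\min_s p_s,\qquad M=\min\{U,1/p_{\min}\}.$$

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There are deterministic algorithms that compute*

*(a) an optimal solution of SBP in time $3^mN^{O(1)}$;*

*(b) a solution of value at least $(1-\varepsilon)z^*$ in time $(mM/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}N^{O(1)}$;*

*(c) a solution of value at least $(1-\varepsilon)z^*$ in time $2^{O(\varepsilon^{-2}\log^3(m/\varepsilon))}N^{O(1)}$.*

For equiprobable scenarios, $M\le|S|$. Part (b) is then a polynomial-time approximation scheme with no restriction on the magnitudes of costs, prices or capacities.

### *2.2. Offer lists and profit*

Let $\Lambda=\{0=\lambda_0<\dots<\lambda_n=\bar\pi\}$ consist of $0$, $\bar\pi$ and all competing prices. Let $r_s(\lambda)$ be $d_s$ minus the competing quantity priced strictly below $\lambda$. This function is a *residual curve*: it is integer-valued, nonincreasing, constant on each $(\lambda_{i-1},\lambda_i]$, and nonnegative at $0$. Define
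$$\varphi(\lambda,x)=\sum_{s:\ r_s(\lambda)\ge x}p_s,$$
which is nonincreasing in both arguments.

A *list* $L$ is a sequence of *offers* $(\pi_k,\theta_k,q_k)$, $k=1,\dots,\ell$, with nondecreasing prices $\pi_k\in\Lambda$, costs $\theta_k\le\pi_k$ and quantities $q_k>0$. Its *positions* are $Q_k=q_1+\dots+q_k$. We set $Q_0=0$ and $\pi_{\ell+1}=\bar\pi$. The list $L/\alpha$ is obtained by dividing all quantities by $\alpha$.

A list is *feasible* if its offers can be assigned distinct generators $j_k$ with $c_{j_k}\le\theta_k$ and $\bar q_{j_k}\ge q_k$. Except in Section 3.4, we always take $\theta_k=c_{j_k}$. An offer is *full* if $q_k=\bar q_{j_k}$, and *partial* otherwise.

Under a residual curve $r$, the spot price and the sales are
$$\rho=\max\Big\{\lambda\le\bar\pi:\sum_{k:\,\pi_k<\lambda}q_k\le r(\lambda)\Big\}\in\Lambda,\qquad y_k=\min\{q_k,(r(\pi_k)-Q_{k-1})^+\}.\tag{1}$$
Offers priced below $\rho$ are sold entirely, and offers priced above $\rho$ are not sold. Offer $k$ earns $(\rho-\theta_k)y_k\ge0$. Let $\Pi_r(L)$ be the total, and let $z(L)=\sum_sp_s\Pi_{r_s}(L)$.

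SBP is equivalent to maximizing $z(L)$ over feasible lists. Indeed, if the positive bids of a solution are sorted by price, with ties sorted by cost, then (1) describes the market clearing. Rounding the bid prices up to $\Lambda$ changes no $y_k$ and does not lower $\rho$. Conversely, the bids given by a feasible list earn at least $z(L)$, since the listed order is one admissible way to resolve ties.

The *staircase* of $L$ is a curve in the quantity–price plane. It starts at $(0,0)$, moves horizontally from $Q_{k-1}$ to $Q_k$ at height $\pi_k$ for each $k$, moves vertically otherwise, and ends at height $\bar\pi$. For a point $(X,\rho)$ on it, put
$$G_L(X,\rho)=\sum_k(\rho-\theta_k)\min\{q_k,(X-Q_{k-1})^+\}.$$
Formula (3) below is the line integral of Anderson & Philpott (2002) in the present setting.

**Lemma 2.** *For every list $L$ and residual curve $r$,*
$$\Pi_r(L)=\max\{G_L(X,\rho):(X,\rho)\text{ on the staircase},\ X\le r(\rho)\}.\tag{2}$$
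*Moreover,*
$$z(L)=\sum_{k=1}^{\ell}\Big[(\pi_k-\theta_k)\int_{Q_{k-1}}^{Q_k}\varphi(\pi_k,x)\,dx+Q_k\int_{\pi_k}^{\pi_{k+1}}\varphi(\lambda,Q_k)\,d\lambda\Big].\tag{3}$$

*Proof.* The points with $X\le r(\rho)$ form an initial segment of the staircase. By (1), its last point consists of the total sale and the spot price, and $G_L$ equals $\Pi_r(L)$ there. The function $G_L$ starts at zero. It grows at rate $\pi_k-\theta_k\ge0$ along offer $k$ and at rate $Q_k$ along the next vertical segment. This proves (2). Integrating these rates over the initial segment and taking expectations gives (3). □

**Lemma 3.** *Decrease some quantities and some costs in a list, deleting offers whose quantity becomes zero. An offer that keeps at least a fraction $\alpha\in(0,1]$ of its quantity keeps at least the fraction $\alpha$ of its expected profit.*

*Proof.* No position increases. By (1), the spot price does not decrease in any scenario, and the offer sells at least $\alpha y_k$. □

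### *2.3. Bid quantities*

Call an index $k\ge1$ an *anchor* if $Q_k=r_s(\lambda)$ for some $s\in S$ and $\lambda\in[\pi_k,\pi_{k+1}]$. De Boeck et al. (2025, Proposition 8) show that cumulative quantities in their relaxation can be matched to residual demands. The next lemma plays that role for SBP. It holds for any finite distribution of residual curves.

**Lemma 4.** *There is an optimal list with the following properties.*

*(a) If offer $k$ is partial and $k'$ is the next partial offer, with $k'=\ell+1$ if there is none, then one of $k,\dots,k'-1$ is an anchor.*

*(b) The number of partial offers is at most $|S|$, and at most the number of distinct values in $[1,U]$ taken by the residual curves.*

*(c) Let $\mathcal R=\{0\}\cup\{r_s(\lambda):s\in S,\lambda\in\Lambda\}$. For each $k$, the position $Q_k$ belongs to $\mathcal Q(\{j_1,\dots,j_k\})$, where*
$$\mathcal Q(A)=[0,U]\cap\big(\{x+\bar q(B):x\in\mathcal R,\,B\subseteq A\}\cup\{x-\bar q(B):x\in\mathcal R,\,B\subseteq J\setminus A\}\big).$$
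*In particular, all quantities are integers.*

*Proof.* There are finitely many sequences of generators and prices. Fix one, and let the positions range over the polytope $0\le Q_k-Q_{k-1}\le\bar q_{j_k}$. Formula (3) remains valid when some quantities vanish, and it has the form $\sum_kf_k(Q_k)$. Each $f_k$ is upper semicontinuous on $[0,\infty)$, because $\varphi(\lambda,\cdot)$ is. It is also affine near every point outside $\{r_s(\lambda):s\in S,\ \pi_k\le\lambda\le\pi_{k+1}\}$. The maximum is therefore attained, and the set of maximizers is compact.

Take an optimal list with the fewest offers. For its generators and prices, choose a maximizer with the largest $\sum_kQ_k$. All its quantities are positive. If (a) fails for $k,k'$, add $t$ to each of $Q_k,\dots,Q_{k'-1}$. For small $|t|$ this is feasible and the objective is affine in $t$, hence constant by optimality. Taking $t>0$ contradicts our choice. This proves (a).

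By (a), there are at least as many anchors as partial offers. Distinct anchors have distinct positions. One scenario cannot give two anchors, since the positions increase strictly while $r_s$ is nonincreasing. This proves (b).

If offers $1,\dots,k$ are full, then (c) holds with $x=0$. Otherwise, apply (a) to the last partial offer among them, and let $a$ be the resulting anchor. If $a\le k$, offers $a+1,\dots,k$ are full, and $Q_k$ is $Q_a$ plus their capacities. If $a>k$, offers $k+1,\dots,a$ are full, and $Q_k$ is $Q_a$ minus their capacities. □

### *2.4. Theoretical complexity*

The following bounds limit possible improvements of Theorem 1(a) and (b). The second is a direct consequence of the reduction of De Boeck et al.

**Theorem 5.** *Consider SBP with zero costs and equiprobable scenarios.*

*(a) With three scenarios, the problem is NP-hard, and it has no $2^{o(m)}N^{O(1)}$ algorithm unless the Exponential Time Hypothesis (ETH) fails.*

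*(b) With an arbitrary number of scenarios, it has no fully polynomial approximation scheme unless P = NP.*

*Proof.* (a) Subset Sum with $m$ items is NP-hard, and under ETH it cannot be solved in time $2^{o(m)}$ times a polynomial in the input length (Jansen et al., 2016). Use its items as capacities, and let $0<\tau<U$ be its target. Set $\bar\pi=2$. The three scenarios have demands $\tau,\tau,U$. Each has one competing bid of quantity $U+1$, at prices $1,2,2$ respectively.

The three profits are at most $\tau$, $2\tau$ and $2U$. Equality in the third forces all generators to bid their capacity. Equality in the first requires at least $\tau$ units at prices at most $1$. Equality in the second requires at most $\tau$ units at prices below $2$. Thus equality in all three yields a subset of sum $\tau$. Conversely, bidding such a subset at price $1$ and the other generators at price $2$ attains all three bounds.

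(b) De Boeck et al. (2025, proof of Theorem 2) show that computing $z^*$ is NP-hard with zero costs, equiprobable scenarios, and polynomially bounded integer prices and quantities. By Lemma 4(c), $|S|z^*$ is then a polynomially bounded integer. A fully polynomial scheme would determine it in polynomial time. □

## 3. Dynamic programming algorithms

### *3.1. An exact algorithm*

We extend the subset recursion of De Boeck et al. with the positions provided by Lemma 4. A state $(A,Q,i)$, with $Q\in\mathcal Q(A)$, records that the staircase has reached $(Q,\lambda_i)$ using the generators in $A$. Put
$$F_{ij}(Q)=(\lambda_i-c_j)\int_0^Q\varphi(\lambda_i,x)\,dx.$$
Set $V(\emptyset,0,0)=0$. For any other state, let $V(A,Q,i)$ be the larger of
$$V(A,Q,i-1)+Q(\lambda_i-\lambda_{i-1})\varphi(\lambda_i,Q)\tag{4}$$
and
$$\max_{j\in A:\ c_j\le\lambda_i}\Big\{F_{ij}(Q)+\max_{\substack{Q'\in\mathcal Q(A\setminus\{j\})\\ Q-\bar q_j\le Q'<Q}}\big[V(A\setminus\{j\},Q',i)-F_{ij}(Q')\big]\Big\}.\tag{5}$$
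Term (4) is omitted when $i=0$, and an empty maximum is $-\infty$.

*Proof of Theorem 1(a).* Transition (4) adds a vertical segment, and transition (5) adds the offer $(\lambda_i,c_j,Q-Q')$. A sequence of transitions from $(\emptyset,0,0)$ to a state with $i=n$ describes a feasible list, and by (3) its weight is the value of that list. The optimal list of Lemma 4 is described by such a sequence. Hence $z^*=\max_{A,Q}V(A,Q,n)$, and backtracking gives an optimal solution.

The number of pairs $(A,Q)$ is at most
$$|\mathcal R|\sum_{A\subseteq J}\big(2^{|A|}+2^{m-|A|}\big)=2|\mathcal R|\,3^m.$$
For fixed $A,i,j$, the bracket in (5) does not depend on $Q$. Store its values in a balanced search tree ordered by $Q'$. Each inner maximum is then a range-maximum query, answered with logarithmically many operations. All numbers have polynomial length, so the total time is $3^mN^{O(1)}$. □

### *3.2. Tools for approximation*

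From now on, $1/\varepsilon$ is an integer greater than $7$. We prove the guarantee $1-7\varepsilon$, and Theorem 1 follows by rescaling $\varepsilon$.

Let $\Gamma=\{\lceil(1+\varepsilon)^a\rceil:a=0,1,\dots\}$. To *round* a list with integer quantities, replace every quantity and every capacity of the instance by the largest element of $\Gamma$ not exceeding it. The list stays feasible and full offers stay full. By Lemma 3, its value falls by a factor of at most $1+\varepsilon$. Both algorithms work with the rounded capacities. For every $X>0$, the interval $(\varepsilon X/m,X]$ contains at most
$$W=2+\lceil\log_{1+\varepsilon}(m/\varepsilon)\rceil=O(\varepsilon^{-1}\log(m/\varepsilon))$$
elements of $\Gamma$.

An *offer graph* is an acyclic digraph with a source and a sink, in which some arcs carry an offer and every source–sink path carries at most $m$ offers. A source–sink path with nondecreasing prices *spells* a list.

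**Lemma 6.** *Given an offer graph that spells at least one list, one can find a spelled list $L$ such that $z(L/(1+\varepsilon))\ge(1+\varepsilon)^{-2}z(L')$ for every spelled list $L'$. The time is polynomial in the encoding length of the graph, $N$ and $1/\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/(2m)$, so that $(1+\eta)^m\le1+\varepsilon$. For a spelled list, let $x_0=0$, and let $x_k$ be $x_{k-1}+q_k$ rounded down to an integer power of $1+\eta$. By induction, $Q_k/(1+\eta)^k\le x_k\le Q_k$. Define
$$\hat z(L)=\sum_k\Big[(\pi_k-\theta_k)\int_0^{q_k}\varphi(\pi_k,x_{k-1}+t)\,dt+x_k\int_{\pi_k}^{\pi_{k+1}}\varphi(\lambda,x_k)\,d\lambda\Big].$$
Since $Q_k/(1+\varepsilon)\le x_k\le Q_k$ and $\varphi$ is nonincreasing, a termwise comparison with (3) gives
$$z\big(L/(1+\varepsilon)\big)\ge\frac{\hat z(L)}{1+\varepsilon},\qquad \hat z(L)\ge\frac{z(L)}{1+\varepsilon}.$$
Maximizing $\hat z$ is a longest-path problem on the states (node, last price, $x_k$). There are polynomially many such states. □

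It remains to construct small offer graphs that spell only feasible lists, one of which is nearly optimal. Both constructions move some generators to earlier places in a list.

The *stops* of a feasible list $L$ are the points $(X_t,\rho_t)$, $t=0,\dots,T$, of its staircase with $X_t\in\{Q_0,\dots,Q_\ell\}$ and $\rho_t\in\Lambda$, taken in order. *Step $t$*, from stop $t-1$ to stop $t$, either traverses one offer or raises the price by one level. Let $A_t$ be the set of generators traversed up to stop $t$.

Suppose that $\emptyset=E_0\subseteq\dots\subseteq E_T\subseteq J$ and $\gamma>0$ satisfy
$$c_j\le\rho_t\quad(j\in E_t),\qquad \bar q(E_t\setminus A_t)\le\gamma X_t.\tag{6}$$
Build a list $L^+$ in rounds $t=1,\dots,T$ as follows.

1. If step $t$ traverses an offer whose generator is not yet in $L^+$, append that offer.
2. In order of index, append an offer at price $\rho_t$ for each $j\in E_t$ not yet in $L^+$. Give it the quantity that $j$ has in $L$, or $\bar q_j$ if $j$ does not occur in $L$.

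**Lemma 7.** *The list $L^+$ is feasible, and $z(L^+/(1+\gamma))\ge z(L)/(1+\gamma)$.*

*Proof.* Feasibility follows from the construction and (6). After round $t$, the list $L^+$ uses exactly the generators in $A_t\cup E_t$. Its total quantity $X_t^+$ at that moment is at most $(1+\gamma)X_t$, and $(X_t^+,\rho_t)$ lies on its final staircase.

Fix a scenario $s$, and let $X$ and $\rho$ be the total sale and spot price for $L$. The point $(X,\rho)$ is either a stop $t$ or an interior point of a horizontal step $t+1$. In both cases $\rho=\rho_t$. In the second case, if the generator of that step is not in $L^+$ after round $t$, put $X'=X_t^++X-X_t$. In all other cases put $X'=X_t^+$.

Then $(X',\rho)$ lies on the staircase of $L^+$, and $X'\le(1+\gamma)X$. Every generator has at least as many units before $X'$ in $L^+$ as before $X$ in $L$, and all units before $X'$ cost at most $\rho$. Hence $G_{L^+}(X',\rho)\ge\Pi_{r_s}(L)$. Since $X'/(1+\gamma)\le X\le r_s(\rho)$, formula (2) gives the claim in scenario $s$. □

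### *3.3. A polynomial-time scheme for polynomially bounded $M$*

We first show that logarithmically many partial offers suffice. Put
$$\kappa=1+\lceil\log_{1+\varepsilon}M\rceil.$$
For $0<\beta\le1$, define the quantile $r^\beta(\lambda)=\max\{x:\varphi(\lambda,x)\ge\beta\}$. It is again a residual curve.

**Lemma 8.** *Some feasible list with integer quantities and at most $\kappa$ partial offers has value at least $z^*/(1+\varepsilon)$.*

*Proof.* We construct an auxiliary instance whose function $\tilde\varphi$ satisfies $\tilde\varphi\le\varphi$, whose optimum is at least $z^*/(1+\varepsilon)$, and for which Lemma 4(b) gives at most $\kappa$ partial offers. By (3), the list that Lemma 4 provides for this instance has the required value.

Suppose $M=1/p_{\min}$. Let $\beta_i=(1+\varepsilon)^{-i}$ for $0\le i<\kappa$, and let $\beta_\kappa=0$. Use the $\kappa$ curves $r^{\beta_i}$ with probabilities $\beta_i-\beta_{i+1}$. Then $\tilde\varphi$ is $\varphi$ rounded down to one of the $\beta_i$. Every positive value of $\varphi$ is at least $p_{\min}\ge\beta_{\kappa-1}$. Hence $\tilde\varphi\ge\varphi/(1+\varepsilon)$, and (3) bounds the auxiliary optimum.

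Suppose $M=U$. Round every positive value of every $r_s$ down to $\Gamma$. At most $\kappa$ values in $[1,U]$ remain. By (2), the auxiliary value of $L/(1+\varepsilon)$ is at least $z(L)/(1+\varepsilon)$ for every $L$. □

The generators that make partial offers will be separated from the others by hashing. Let $\mathcal H$ be a family of $O(m^2)$ maps from $J$ to $\kappa/\varepsilon$ *colors*, such that two distinct generators receive the same color under at most a fraction $\varepsilon/\kappa$ of the maps. Carter & Wegman (1979) construct such a family explicitly.

The algorithm tries every $h\in\mathcal H$ and every set $C$ of at most $\kappa$ colors. Generator $j$ is *flexible* if $h(j)\in C$, and *rigid* otherwise. The rigid generators with rounded capacity $b$ form *class $b$*, ordered by cost and then by index.

For fixed $(h,C)$, let $\mathcal E$ consist of $\emptyset$ and all sets obtained as follows.

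1. Split the sorted capacity values into a lower, a middle and an upper part, any of which may be empty, with at most $W$ middle values.
2. Choose a power of two $u\in[\varepsilon/(2W),U]$. For the middle values $b$, choose integers $n_b\ge0$ with $\sum_bn_b\le2W/\varepsilon+W$.
3. Select all generators of the lower classes. From each middle class $b$, select the first $\lfloor n_bu/b\rfloor$ generators, or the whole class if it is smaller.
4. Choose $\rho\in\Lambda$ and keep the selected generators of cost at most $\rho$.

There are at most $\binom{2W/\varepsilon+2W}{W}\le(e(2/\varepsilon+2))^W$ vectors $(n_b)$. Let $\mathcal F$ be the family of sets
$$E\cup B\cup(E'\cap\{1,\dots,i\}),$$
where $E,E'\in\mathcal E$, the set $B$ contains at most one rigid generator, and $0\le i\le m$. This family can be enumerated in time
$$(m/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}N^{O(1)}.\tag{7}$$

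**Proposition 9.** *For some $(h,C)$, there is a feasible list $L^+$ with quantities in $\Gamma$ such that:*

- *$z(L^+/(1+2\varepsilon))\ge(1-5\varepsilon)z^*$;*
- *its flexible generators have distinct colors;*
- *its rigid generators make full offers, and the rigid generators of each prefix form a set in $\mathcal F$.*

*Proof.* Round the list of Lemma 8. Let $\Phi$ be the set of generators with partial offers, so $|\Phi|\le\kappa$. Choose $h\in\mathcal H$ uniformly. Delete the offer of $j$ whenever $h(j)=h(j')$ for some $j'\in\Phi\setminus\{j\}$. Each offer is deleted with probability at most $\varepsilon$. By Lemma 3, some $h$ preserves a fraction $1-\varepsilon$ of the value. Fix it and put $C=h(\Phi)$. The surviving flexible generators belong to $\Phi$ and have distinct colors. The surviving rigid generators make full offers.

The offers of one class all have the same quantity, so by (1) their expected sales are nonincreasing along the list. Reassign the $i$th of these offers to the $i$th generator of the class. Its price covers the new cost, because it covered the costs of $i$ distinct generators of that class. Revenue is unchanged, and the expected cost does not increase, by the rearrangement inequality. Do this for every class and call the result $L$.

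We now choose a set $E_t\in\mathcal E$ for each stop of $L$. If $X_t=0$, take $E_t=\emptyset$. Otherwise $X_t\ge1$, and we make the following choices:

- the lower values are those at most $\varepsilon X_t/m$, and the middle values are those in $(\varepsilon X_t/m,X_t]$;
- $u=u_t$ is the largest power of two not exceeding $\varepsilon X_t/W$;
- $n_b=\lceil v_{b,t}/u_t\rceil$, where $v_{b,t}$ is the total capacity of the generators of class $b$ in $A_t$;
- $\rho=\rho_t$.

These choices are allowed, since $\sum_bn_b\le X_t/u_t+W\le2W/\varepsilon+W$.

The sets $E_t$ are nested. As $t$ increases, $\rho_t$ does not decrease, and a class can only move from the upper part toward the lower part. While it is in the middle part, $n_bu_t$ is the least multiple of $u_t$ that is at least $v_{b,t}$. This number does not decrease, because $v_{b,t}$ does not decrease and $u_{t+1}$ is a multiple of $u_t$.

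Every rigid generator in $A_t$ belongs to $E_t$. Indeed, these generators form initial segments of their classes, have capacity at most $X_t$, and cost at most $\rho_t$. Each middle class contributes at most $u_t$ to $\bar q(E_t\setminus A_t)$, and the lower classes together contribute at most $\varepsilon X_t$. Thus (6) holds with $\gamma=2\varepsilon$.

Apply Lemma 7. After round $t$, the rigid generators of $L^+$ are exactly $E_t$. During round $t$, they form sets $E_{t-1}\cup B\cup(E_t\cap\{1,\dots,i\})$, which lie in $\mathcal F$. Rigid offers remain full, and flexible offers are unchanged. Finally,
$$z\big(L^+/(1+2\varepsilon)\big)\ge\frac{1-\varepsilon}{(1+\varepsilon)^2(1+2\varepsilon)}\,z^*\ge(1-5\varepsilon)z^*.\qquad\square$$

*Proof of Theorem 1(b).* For each $(h,C)$, build an offer graph with nodes $(F,C')$, where $F\in\mathcal F$ and $C'\subseteq C$. The source is $(\emptyset,\emptyset)$, and every node has an arc to the sink. For each generator $j$ and each $\pi\in\Lambda$ with $\pi\ge c_j$, add the following arcs.

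- If $j\notin F$ is rigid and $F\cup\{j\}\in\mathcal F$, add an arc to $(F\cup\{j\},C')$ carrying $(\pi,c_j,\bar q_j/(1+2\varepsilon))$.
- If $j$ is flexible and $h(j)\notin C'$, add an arc to $(F,C'\cup\{h(j)\})$ carrying $(\pi,c_j,q/(1+2\varepsilon))$, for each $q\in\Gamma$ with $q\le\bar q_j$.

No path uses a generator twice, so every spelled list is feasible. One of these graphs spells the list $L^+/(1+2\varepsilon)$ of Proposition 9. Apply Lemma 6 to every graph and keep the best result. Its value is at least $(1-7\varepsilon)z^*$.

There are at most $(e/\varepsilon)^\kappa$ sets $C$, each with at most $2^\kappa$ subsets. Since $\kappa\le2+O(\varepsilon^{-1}\log M)$, the running time follows from (7). □

### *3.4. A quasi-polynomial scheme for all instances*

When $M$ is exponentially large, there are too many color sets to enumerate. We instead allow an offer to be made before its generator is chosen.

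A *request* is a pair $(b,\theta)$ consisting of a rounded capacity and a cost that occur in the instance. Generator $j$ can *serve* it if $\bar q_j\ge b$ and $c_j\le\theta$. A *ledger* is a multiset of at most $m$ requests, of which at most
$$D=\Big\lceil\frac2\varepsilon\,(W+3+2\log_2m)\big(1+\log_2(m/\varepsilon)\big)\Big\rceil+2=O(\varepsilon^{-2}\log^2(m/\varepsilon))$$
are distinct. There are at most $(m^3+1)^D$ ledgers.

Let $\mathcal P$ consist of the sets $P\cup(P'\cap\{1,\dots,i\})$, where $0\le i\le m$ and both $P$ and $P'$ have the form $\{j:c_j\le x,\ \bar q_j\le y\}$. This family has at most $(m+1)^5$ members.

Define an offer graph whose nodes consist of a set $P\in\mathcal P$ of *closed* generators, a ledger, and a counter in $\{0,\dots,m\}$. At the source, the set and the ledger are empty and the counter is zero. Every node with an empty ledger has an arc to the sink. The following operations define the other arcs, whenever their result is a node.

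- *Issue.* Add a request $(b,\theta)$ and increase the counter. The arc carries an offer $(\pi,\theta,q/(1+\varepsilon))$, for any $\pi\in\Lambda$ with $\pi\ge\theta$ and any $q\in\Gamma$ with $q\le b$.
- *Close.* Add a generator $j\notin P$ to $P$, and optionally remove one request that $j$ can serve.

The graph is acyclic. On a source–sink path, every request is served and no generator is closed twice. Hence every spelled list is feasible.

**Proposition 10.** *This graph spells a list of value at least $(1-5\varepsilon)z^*$.*

*Proof.* We modify an optimal list, describe a path for it, and check that its requests always form a ledger.

*Advancing small generators.* Round the optimal list of Lemma 4, and apply Lemma 7 with $\gamma=\varepsilon$ and
$$E_t=\{j:c_j\le\rho_t,\ \bar q_j\le\varepsilon X_t/m\}.$$
The resulting list $L^+$ has quantities in $\Gamma$, and $Z=z(L^+/(1+\varepsilon))\ge z^*/(1+\varepsilon)^2$. We may assume $Z>0$. In this proof, the profit of an offer means its expected profit in $L^+/(1+\varepsilon)$.

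Call an offer appended in round $t$ *deferred* if its generator $j$ is not in $E_t$. Such an offer comes from step $t$. Its quantity $q$ in $L^+$ therefore satisfies $q\le X_t$, and $c_j\le\rho_t$ implies $\bar q_j>\varepsilon X_t/m$. Every other offer of round $t$ has its generator in $E_t\setminus E_{t-1}$.

Let $b_1<\dots<b_{m'}$ be the distinct rounded capacities. For a deferred offer as above, let $a$ be the least index with $b_a\ge\min\{\bar q_j,X_t\}$, and let $a'\ge a$ satisfy $b_{a'}=\bar q_j$. The *pivot* of the offer is the integer $\mu\in[a,a']$ divisible by the highest power of two. We have
$$q\le b_\mu\le\bar q_j,\qquad b_\mu>\varepsilon X_t/m.\tag{8}$$
Let $2^w$ be that power of two. Since $\mu\pm2^w$ are divisible by $2^{w+1}$,
$$[a,a']\subseteq I_\mu:=(\mu-2^w,\mu+2^w).\tag{9}$$

*Grouping costs.* Delete the deferred offers with profit at most $\varepsilon Z/m$. Their total profit is at most $\varepsilon Z$. Group the remaining deferred offers by pivot and by $\lfloor\log_2(Z/v)\rfloor$, where $v$ is the profit. Each pivot has at most $1+\log_2(m/\varepsilon)$ groups, and profits within a group differ by a factor of at most two.

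Consider a group with pivot $\mu$ and $\nu$ offers. Rank them by cost, $c_{(1)}\le\dots\le c_{(\nu)}$, and put $g=\lfloor\varepsilon\nu\rfloor$. If $g=0$, leave the group unchanged. Otherwise delete its first $g$ offers. For $i>g$, assign to offer $i$ the former generator of offer $i-g$, and replace its cost by
$$\theta=c_{(g\lfloor(i-1)/g\rfloor)}.$$
Since $i-g\le g\lfloor(i-1)/g\rfloor<i$, we have $c_{(i-g)}\le\theta\le c_{(i)}$. In both cases the group now has at most $2/\varepsilon$ distinct costs. The deleted offers carried at most a fraction $2\varepsilon$ of its profit.

A surviving deferred offer with pivot $\mu$ and cost $\theta$ receives the request $(b_\mu,\theta)$. Its assigned generator can serve this request, because (8) holds for every offer of the group. A nondeferred offer keeps its generator $j$ and receives the request $(\bar q_j,c_j)$. The assigned generators are distinct. By Lemma 3, the modified list, with quantities divided by $1+\varepsilon$, has value at least $(1-3\varepsilon)Z\ge(1-5\varepsilon)z^*$.

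*The path.* In round $t$, first issue the offer appended in part 1 of that round, if there is one and it survives. Then visit the generators $j\in E_t\setminus E_{t-1}$ in order of index. Issue the offer of $j$ if it was appended in part 2, and close $j$, serving the request assigned to it if there is one. After round $T$, close the remaining generators in order of index, again serving their requests.

All closed sets belong to $\mathcal P$, and the offers are issued in list order. A nondeferred request is served in the round in which it is issued. By (8), the generator assigned to a deferred offer of round $t$ is not in $E_t$, so it is closed after that offer is issued.

*The number of distinct requests.* Consider a request that is outstanding at the end of round $t$. It belongs to a deferred offer of some round $t'\le t$, with pivot $\mu$ and assigned generator $j'\notin E_t$. As $c_{j'}\le\rho_{t'}\le\rho_t$, we have $\bar q_{j'}>\varepsilon X_t/m$.

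Let $a^-$ be the least index with $b_{a^-}>\varepsilon X_t/m$. Let $a^+$ be the least index with $b_{a^+}\ge X_t$, or $m'$ if there is none. Then $[a^-,a^+]$ is nonempty and contains at most $W+1$ integers. By (9), the interval $I_\mu$ contains the index $a$ of the offer, which is at most $a^+$. Applying (9) to the offer that formerly used $j'$ shows that $I_\mu$ also contains the index of $\bar q_{j'}$, which is at least $a^-$. Hence $I_\mu$ meets $[a^-,a^+]$.

If $\mu\notin[a^-,a^+]$, then $I_\mu$ contains $a^-$ or $a^+$. The intervals $I_\mu$ with the same $w$ are disjoint, so there are at most two such pivots for each $w\in\{0,\dots,\lfloor\log_2m\rfloor\}$. At most $W+3+2\log_2m$ pivots therefore have outstanding requests. This gives at most $D-2$ distinct requests at the end of any round. At any moment of the next round, at most two further requests are outstanding. The path thus stays in the graph. □

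*Proof of Theorem 1(c).* The graph can be constructed in time $(m+1)^{O(D)}N^{O(1)}$. Lemma 6 and Proposition 10 give a feasible list of value at least $(1-7\varepsilon)z^*$ within the stated time. □

## 4. Comparison with fixed quantities

Let $z^Q$ be the optimal value of SBP-Q. De Boeck et al. (2025) observe that $z^Q$ is close to $z^*$ on their test instances, and they give a two-scenario example with $z^*/z^Q=3/2$. The next result extends that example and shows that the extension is extremal for equiprobable scenarios. Write $H_\sigma=1+\frac12+\dots+\frac1\sigma$.

**Proposition 11.** *Every instance satisfies $z^*\le(1+\ln(1/p_{\min}))\,z^Q$. With $\sigma$ equiprobable scenarios, $z^*\le H_\sigma z^Q$, and equality holds for an instance with one generator and $z^Q>0$.*

*Proof.* Let $L$ be optimal. Since $\varphi(\lambda,x)=\int_0^1\mathbf 1\{x\le r^\beta(\lambda)\}\,d\beta$, formula (3) gives
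$$z^*=\int_0^1\Pi_{r^\beta}(L)\,d\beta.$$
Fix $\beta$, and let $\rho$ be the spot price of $L$ under $r^\beta$. Bid every generator at full capacity, at price $\rho$ if its cost is at most $\rho$ and at price $\bar\pi$ otherwise.

With probability at least $\beta$, we have $r_s(\rho)\ge r^\beta(\rho)\ge0$. In these scenarios the spot price is at least $\rho$. The bids at price $\rho$ are accepted in order of cost, up to the quantity $r_s(\rho)$. They include every unit sold by $L$ under $r^\beta$, so they earn at least $\Pi_{r^\beta}(L)$. Hence $\Pi_{r^\beta}(L)\le z^Q/\beta$.

The first bound follows because $r^\beta=r^{p_{\min}}$ for $\beta\le p_{\min}$. The second follows because, for equiprobable scenarios, $r^\beta=r^{i/\sigma}$ on $((i-1)/\sigma,i/\sigma]$.

For equality, take one generator of cost $0$ and capacity $2$, and let $\bar\pi=1$. Scenario $s\in\{1,\dots,\sigma\}$ has demand $1$ and one competing bid of price $1/s$ and quantity $2$. Bidding one unit at price $0$ earns $H_\sigma/\sigma$. Bidding two units at price $\pi$ earns $\pi$ in the scenarios with $\pi\le1/s$ and nothing in the others. Thus $z^Q=1/\sigma$. □

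## 5. Conclusion

SBP can be solved exactly in time single-exponential in the number of generators. When the total capacity or the inverse of the smallest probability is polynomially bounded, it has a polynomial-time approximation scheme and, unless P = NP, no fully polynomial one. The quasi-polynomial scheme shows that the general problem is not APX-hard unless NP has quasi-polynomial algorithms. Bidding full capacities, in contrast, gives no constant-factor guarantee.

Two questions remain open. We have not obtained a polynomial-time scheme when both $U$ and $1/p_{\min}$ are superpolynomial, and we do not know whether the base $3$ of the exact algorithm can be reduced. The algorithms have not been implemented. The approximation schemes have large exponents, so the exact recursion is the natural candidate for numerical work.
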